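\documentclass[a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{{\cal G}}
\newcommand{\I}{{\cal I}}
\newcommand{\C}{{\cal C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\blin}{\beta_q^{\rm lin}}

\title{Lower Bounds for Uniprior Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In uniprior index coding, no message is available as side-information at two receivers. For problems with $n$ messages on \textit{generalized cycles}, which are equivalent to Eulerian directed graphs, Mareedu and Krishnan showed that the broadcast rate lies between $n-\tau_e$ and $n-\nu_e$, where $\tau_e$ is the feedback edge number and $\nu_e$ the cycle packing number. These bounds can differ by a factor approaching $2$. We prove that every index code, linear or not, has rate at least $(2n-p)/3$, where $p$ is the maximum number of edge-disjoint cycles of length two. We raise this to $(3n-2p)/4$ for all codes when the underlying graph is bipartite, and for linear codes when it is triangle-free. Hence the cyclic code is always within a factor $3/2$ of optimal, and within $4/3$ in these two settings. In both settings $4/3$ is best possible, over every finite field. For unrestricted generalized cycles we place the worst-case factor between $4/3$ and $3/2$. The new bounds also give the exact broadcast rate for families containing arbitrarily large complete minors.
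\end{abstract}

\section{Introduction}
In an index coding (IC) problem \cite{BiK,BBJK}, a source broadcasts to receivers which already know some of its messages, and tries to meet their demands at the least rate. The problem is \textit{uniprior} if the side-information sets are disjoint, and \textit{unicast} if the demand sets are disjoint. Ong and Ho \cite{OnH} solved the uniprior problem in which each receiver knows one message. For problems which are both unicast and uniprior, coding along cycles is optimal with up to three receivers \cite{NTZ}, and in fact with up to four \cite{YuN}.

Mareedu and Krishnan \cite{MaK} studied uniprior problems on \textit{generalized cycles}. Here each message is known to one receiver and demanded by one other, and each receiver demands as many messages as it knows. The same model describes data shuffling without excess storage \cite{AtT}. The main theorem of \cite{MaK} bounds the broadcast rate $\beta_q$ and the optimal scalar linear length $l^*$ by
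\begin{equation}
\label{old}
n-\tau_e\leq\beta_q\leq l^*\leq n-\nu_e .
\end{equation}
Using a theorem of Seymour \cite{Sey}, they showed that equality holds if the underlying graph has no minor in the Petersen family. In general, since $\tau_e\leq n/2$, (\ref{old}) determines the rate within a factor $2$. A linear programming lower bound is available for every IC problem \cite{BKL}, but we know of no earlier guarantee better than $2$ for generalized cycles.

In this work we strengthen the lower bound in (\ref{old}). Our results are the following.
\begin{itemize}
\item \textit{Lower bounds:} With $p$ the maximum number of edge-disjoint $2$-cycles, every generalized cycle has $\beta_q\geq(2n-p)/3$. The bound $(3n-2p)/4$ holds for all codes on bipartite graphs, and for linear codes on triangle-free graphs. It drops by at most $1/4$ for each edge that must be deleted to reach the class (Theorem \ref{main}).
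\item \textit{Exact rates:} We find $\beta_q$ for families which exclude no minor, including all Eulerian orientations of complete bipartite graphs (Theorem \ref{exact}).
\item \textit{Tightness:} There are bipartite generalized cycles on which $n-\tau_e$, $\beta_q$ and $n-\nu_e$ are asymptotically $n/2$, $3n/4$ and $n$ (Theorem \ref{tight}). So the worst-case loss of the cyclic code is exactly $4/3$, against all codes on bipartite graphs and against linear codes on triangle-free graphs. Without a restriction on the graph, we show only that it lies between $4/3$ and $3/2$ (Corollary \ref{ratio}).
\item \textit{Other uniprior problems:} The lower bounds do not need the graph to be Eulerian (Theorem \ref{beyond}).
\end{itemize}

The lower bounds are our main contribution. The code in Theorem \ref{tight} is a variant of recent Tanner codes with Reed--Solomon local codes \cite{KoT,TaZ,Cao}, and we do not claim its ideas. The closest is due to Cao \cite[Theorem 5.1]{Cao}, who twists one side of a bipartite graph of large girth by the Frobenius map. He obtains rate $31/128-o(1)$ from local rate $1/2$, which in our setting already gives a loss factor approaching $128/97$. Tan and Zhu \cite{TaZ} build codewords from multiplicative characters and Frobenius identities. We include a short version whose rate tends to $1/4$, as tightness requires. Such codes also show that $l^*$ cannot in general be found by packing cycles, which is the approach of \cite{Amb}.

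\textit{Notations and basic definitions:} Directed graphs are finite and loopless, and may have parallel edges. Cycles are directed. The words \textit{adjacent}, \textit{bipartite} and \textit{triangle-free} refer to the underlying undirected graph. A \textit{link} $uv$ is an unordered pair of adjacent vertices, and $N(v)$ is the set of vertices adjacent to $v$. For a directed graph $\G$, the maximum number of edge-disjoint cycles is $\nu_e$. The minimum number of edges meeting all cycles is $\tau_e$; equivalently, it is the least number of backward edges in an ordering of the vertices. If $n_{uv}$ edges go from $u$ to $v$, then
\[
p=\sum_{\text{links }uv}\min(n_{uv},n_{vu})\leq\nu_e .
\]
We write $\delta_b$ and $\delta_t$ for the least numbers of edges whose deletion makes $\G$ bipartite and triangle-free, respectively. Entropy, mutual information and expectation are denoted by $H$, $I$ and $\E$.

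\section{Preliminaries: Index Coding and Generalized Cycles}
A directed graph $\G$ with $n$ edges defines an IC problem $\I$ as follows.
\begin{itemize}
\item Each vertex is a receiver.
\item Each edge is a message, which is a vector in $\F_q^t$.
\item A receiver knows the messages on the edges leaving it, and demands those on the edges entering it.
\end{itemize}
The problems on generalized cycles are exactly those for which $\G$ is Eulerian, that is, strongly connected with equal in-degree and out-degree at every vertex \cite[Section IV]{MaK}. We identify a generalized cycle with this graph.

An index code of length $l$ is a map $\F_q^{nt}\to\F_q^l$ whose value, together with the side-information, determines each receiver's demands. Its rate is $l/t$. The infimum of the rates over all $t$ and all codes is $\beta_q(\I)$, and the infimum over linear codes is $\blin(\I)$. The least length of a linear code with $t=1$ is $l^*$. Thus $\beta_q\leq\blin\leq l^*$.

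The demands along a cycle of length $k$ are met by $k-1$ differences of consecutive messages. Doing this on $\nu_e$ edge-disjoint cycles, and sending any other messages uncoded, gives the \textit{cyclic code}, of length $n-\nu_e$.

\begin{definition}
A family $X$ of finite-valued random variables, one for each edge of $\G$, is \textit{admissible} if at every vertex the variables on the entering edges are functions of those on the leaving edges. It is \textit{linear} if it is uniformly distributed on a subspace of $\F_q^{nt}$.
\end{definition}

We take logarithms to the base $q^t$, so that a variable with values in $\F_q^t$ has entropy at most $1$. The next lemma is the known correspondence between index codes and storage codes (see \cite{Maz}).

\begin{lemma}
\label{duality}
(a) An index code of rate $\rho$ gives an admissible family $X$ of $\F_q^t$-valued variables with $H(X)\geq n-\rho$. If the code is linear, so is $X$.

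(b) Let $\C\subseteq\F_q^{nt}$ be a subspace. Suppose that, at every vertex, each vector of $\C$ which vanishes on the leaving edges also vanishes on the entering edges. Then there is a linear index code of length $nt-\dim\C$.
\end{lemma}
\begin{IEEEproof}
(a) Some codeword has at least $q^{nt-l}$ preimages, and for a linear code the zero codeword does. Let $X$ be uniform on these preimages. Since the codeword is fixed, the decoders show that $X$ is admissible.

(b) Broadcast the coset of $\C$ containing the message vector. Two vectors in one coset which agree on a receiver's side-information differ by a vector of $\C$ vanishing on its leaving edges. Hence they agree on its demands.
\end{IEEEproof}

\section{Uniprior Index Coding: Lower Bounds}
\label{seclower}
By Lemma \ref{duality}, we need upper bounds on the entropy of an admissible family $X$. In the first three subsections, $\G$ is any directed graph \textit{without $2$-cycles}. All edges of a link then have the same direction, so each link leaves exactly one of its ends.

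Let $X_{uv}$ be the tuple of variables on the link $uv$, and let $W_v$ be the tuple of variables on all edges at $v$. As $W_v$ is determined by the links leaving $v$, every random variable $Y$ satisfies
\begin{equation}
\label{basic}
\sum_v H(W_v|Y)\leq\sum_{\text{links }uv}H(X_{uv}|Y).
\end{equation}

\subsection{Arbitrary graphs without $2$-cycles}
\begin{proposition}
\label{third}
If $\G$ has no $2$-cycle and $X$ is admissible, then $H(X)\leq\frac13\sum_vH(W_v)$.
\end{proposition}
\begin{IEEEproof}
For a vertex set $S$, put $W_S=(W_v)_{v\in S}$ and $w(S)=\sum_vH(W_v|W_S)$. We prove $w(S)\geq3H(X|W_S)$ by downward induction on $|S|$. The case $S=\emptyset$ is the proposition.

If $w(S)=0$, then $W_S$ determines $X$ and the claim holds. Suppose $w(S)>0$. By (\ref{basic}),
\[
\sum_z\sum_{u\in N(z)}H(X_{uz}|W_S)\geq2\sum_zH(W_z|W_S).
\]
A vertex $z$ with $H(W_z|W_S)=0$ contributes zero to both sides. So there is a vertex $z$ with $h=H(W_z|W_S)>0$ and $\sum_{u\in N(z)}H(X_{uz}|W_S)\geq2h$. In particular $z\notin S$. Since $X_{uz}$ is a function of each of $W_u$ and $W_z$,
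\[
w(S)-w(S\cup\{z\})=\sum_uI(W_u;W_z|W_S)\geq h+2h .
\]
Adding $z$ to $S$ decreases $H(X|W_S)$ by exactly $h$. The claim for $S\cup\{z\}$ therefore implies the claim for $S$.
\end{IEEEproof}

\subsection{Bipartite graphs}
For bipartite graphs we reveal $X$ through a chain of optimally chosen auxiliary variables. The chain is modelled on the Harder--Narasimhan filtration \cite{HaN}. One step uses a conditionally independent copy, as in Zhang and Yeung \cite{ZhY}.

\begin{proposition}
\label{bip}
Let $\G$ be bipartite with sides $L$ and $R$, and without $2$-cycles. If $X$ is admissible and $0\leq\theta\leq1$, then
\[
H(X)\leq\theta^2\sum_{u\in L}H(W_u)+(1-\theta)^2\sum_{v\in R}H(W_v).
\]
In particular, $H(X)\leq\frac14\sum_vH(W_v)$.
\end{proposition}
\begin{IEEEproof}
We may assume that $\G$ has an edge. All auxiliary variables are finite-valued, and may be defined on an enlarged probability space. Put
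\begin{align*}
a(Y)&=\sum_{u\in L}H(W_u|Y),& b(Y)&=\sum_{v\in R}H(W_v|Y),\\
m(Y)&=\sum_{uv}H(X_{uv}|Y),& h(Y)&=H(X|Y).
\end{align*}
Then $a+b\leq m$ by (\ref{basic}). Also $b\leq|R|h$, and $h\leq a$ because every edge has an end in $L$.

\textit{The chain.} Fix $0<\eta<1$, put $s_j=|L|\eta^j$, and choose $J\geq1$ with $s_J|R|<1$. Let $F_0$ be constant. For $1\leq j\leq J$, let $F_j=(F_{j-1},Y_j)$, where $Y_j$ minimizes
\[
a(F_{j-1},Y)-(1+s_j)h(F_{j-1},Y)
\]
over all $Y$ jointly distributed with $(X,F_{j-1})$.

The minimum exists. Indeed, choosing $Y$ amounts to writing each conditional law of $X$ given $F_{j-1}$ as a finite mixture. The objective is the average of a continuous function of the components. The graph of this function over the probability simplex is compact and finite-dimensional, so its convex hull is compact.

Let $a_j=a(F_{j-1})-a(F_j)$, and define $b_j$ and $h_j$ likewise. These numbers are nonnegative. Comparing $Y_j$ with a constant gives
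\begin{equation}
\label{slopelow}
a_j\geq(1+s_j)h_j\qquad(1\leq j\leq J).
\end{equation}
Comparing $Y_j$ with $(Y_j,Y)$ gives, for every $Y$,
\begin{equation}
\label{slopeup}
\sum_{u\in L}I(W_u;Y|F_j)\leq(1+s_j)I(X;Y|F_j).
\end{equation}
This also holds for $j=0$, since $s_0=|L|$.

\textit{Passing to the other side.} Let $0\leq j\leq J$, let $Z$ be any variable, and fix $v\in R$. Generate $Y$ from $(W_v,F_j)$ by the conditional law of $Z$ given $(W_v,F_j)$, conditionally independently of $X$. Then $(W_v,F_j,Y)$ and $(W_v,F_j,Z)$ have the same law, and $I(X;Y|F_j)=I(W_v;Z|F_j)$. Since $X_{uv}$ is a function of each of $W_u$ and $W_v$, (\ref{slopeup}) gives
\begin{align*}
\sum_{u\in N(v)}I(X_{uv};Z|F_j)&=\sum_{u\in N(v)}I(X_{uv};Y|F_j)\\
&\leq\sum_{u\in L}I(W_u;Y|F_j)\\
&\leq(1+s_j)I(W_v;Z|F_j).
\end{align*}
Summing over $v\in R$, we obtain
\begin{equation}
\label{transfer}
m(F_j)-m(F_j,Z)\leq(1+s_j)\big(b(F_j)-b(F_j,Z)\big).
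\end{equation}

\textit{The chain determines $X$.} Take $j=J$ and $Z=X$ in (\ref{transfer}). With all functions evaluated at $F_J$, we get $a+b\leq m\leq(1+s_J)b$. Hence $h\leq a\leq s_Jb\leq s_J|R|h$, which forces $h(F_J)=0$. So $a$, $b$ and $m$ also vanish at $F_J$.

\textit{Summing along the chain.} Apply (\ref{transfer}) to $F_{i-1}$ with $Z=Y_i$, and sum over $i\geq j$. For $1\leq j\leq J$ this gives
\[
\sum_{i\geq j}(a_i+b_i)\leq m(F_{j-1})\leq\sum_{i\geq j}(1+s_{i-1})b_i .
\]
Thus all tail sums of the sequence $s_{i-1}b_i-a_i$ are nonnegative. The weights $1/s_{i-1}$ are positive and increasing, so summation by parts gives $\sum_ib_i\geq\sum_ia_i/s_{i-1}$. By (\ref{slopelow}) and the Cauchy--Schwarz inequality,
\begin{align*}
&\theta^2a(F_0)+(1-\theta)^2b(F_0)\\
&\qquad\geq\sum_i\Big(\theta^2+\frac{(1-\theta)^2}{s_{i-1}}\Big)(1+\eta s_{i-1})h_i\\
&\qquad\geq\big(\theta+(1-\theta)\sqrt\eta\big)^2H(X).
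\end{align*}
Letting $\eta\to1$ completes the proof.
\end{IEEEproof}

\subsection{Triangle-free graphs and linear codes}
Without a bipartition, we order the information at random. The absence of triangles will make the two ends of a link behave independently, and the following lemma turns this independence into the constant $1/4$.

\begin{lemma}
\label{indep}
Let $P$ and $P'$ be independent random subspaces of a finite vector space $K$. Suppose that
\[
\E\dim(Y\cap P)+\E\dim(Y\cap P')\leq\kappa\dim Y
\]
for every subspace $Y\subseteq K$. Then
\[
\E\dim(P\cap P')\leq\frac{\kappa^2}{4}\dim K .
\]
\end{lemma}
\begin{IEEEproof}
Put $f(Y)=\E\dim(Y\cap P)$ and $g(Y)=\E\dim(Y\cap P')$. The dimension formula gives
\begin{equation}
\label{super}
f(Y)+f(Z)\leq f(Y+Z)+f(Y\cap Z).
\end{equation}
Build a chain $0=K_0\subsetneq\dots\subsetneq K_k=K$ by choosing $K_i\supsetneq K_{i-1}$ to maximize
\[
\lambda_i=\frac{f(K_i)-f(K_{i-1})}{d_i},\qquad d_i=\dim(K_i/K_{i-1}).
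\]
Since $K_{i+1}$ was a candidate at step $i$, we have $\lambda_1\geq\dots\geq\lambda_k\geq0$. Put $\lambda_{k+1}=0$.

For a subspace $Y$, let $Y_i=Y\cap K_i$. By (\ref{super}) and the choice of $K_i$,
\begin{align*}
f(Y_i)-f(Y_{i-1})&\leq f(Y_i+K_{i-1})-f(K_{i-1})\\
&\leq\lambda_i(\dim Y_i-\dim Y_{i-1}).
\end{align*}
Summing gives $f(Y)\leq\sum_i(\lambda_i-\lambda_{i+1})\dim(Y\cap K_i)$. By independence, $\E\dim(P\cap P')=\E f(P')$. Therefore
\begin{align*}
\E\dim(P\cap P')&\leq\sum_i(\lambda_i-\lambda_{i+1})g(K_i)\\
&\leq\sum_i(\lambda_i-\lambda_{i+1})\big(\kappa\dim K_i-f(K_i)\big)\\
&=\sum_i\lambda_i(\kappa-\lambda_i)d_i\leq\frac{\kappa^2}{4}\dim K .
\end{align*}
\end{IEEEproof}

We arrange the hypothesis of Lemma \ref{indep} by optimizing over weighted bases, a device familiar from invariant theory \cite{Kem}.

\begin{proposition}
\label{trifree}
Let $\G$ be triangle-free and without $2$-cycles. If $X$ is admissible and linear, then $H(X)\leq\frac14\sum_vH(W_v)$.
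\end{proposition}
\begin{IEEEproof}
Let $X$ be uniform on the subspace $\C$. For a link $e$, let $U_e$ be the subspace of the dual space $\C^*$ spanned by the coordinates on $e$. Let $V_v$ be the sum of the $U_e$ over the links at $v$. By admissibility, the links leaving $v$ already span $V_v$. Replace the spaces of these links by subspaces so that their sum is direct and still equals $V_v$. Each link leaves only one vertex, so this can be done at all vertices at once. Afterwards the $U_e$ still span $\C^*$, and we may put
\[
D=\sum_e\dim U_e=\sum_v\dim V_v .
\]
We must show that $\dim\C\leq D/4$.

\textit{Choosing weights.} A \textit{weighting} consists of a basis $B_e$ of each $U_e$ and a real weight $\omega(x)$ for each $x\in B_e$. Bases of different links are treated as disjoint sets. Let $T_v$, one for each vertex, be independent and uniform on $[-1,1]$. At the vertex $u$, give each $x\in B_{uv}$ the \textit{cost} $\omega(x)+T_v$. Let $M_u$ be the least cost of a basis of $V_u$ drawn from the sets $B_{uv}$, $v\in N(u)$. For $\epsilon>0$, put
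\[
\Psi=\sum_x\big(\omega(x)+\epsilon\,\omega(x)^2\big)-\sum_u\E M_u .
\]
The links leaving $u$ supply a basis of $V_u$, and $\E T_v=0$. Hence $\sum_u\E M_u\leq\sum_x\omega(x)$, and so $\Psi\geq\epsilon\sum_x\omega(x)^2$. There are finitely many choices of bases, and $\Psi$ is continuous in the weights. So some weighting minimizes $\Psi$, and we fix it. Zero weights give $\Psi\leq D$, and therefore
\begin{equation}
\label{small}
\epsilon|\omega(x)|\leq\sqrt{\epsilon D}\qquad\text{for all }x.
\end{equation}

\textit{Layers.} A \textit{layer} is a nonempty set consisting of all vectors of one weight $s$ in one basis $B_{uv}$. Its space is $K=U_{uv}^{\leq s}/U_{uv}^{<s}$, where the two terms are spanned by the vectors of $B_{uv}$ of weight at most $s$ and less than $s$. Almost surely, distinct layers at a vertex have distinct costs. Let $P_u\subseteq K$ consist of the classes whose representatives lie in the span of the cheaper layers at $u$. Define $P_v$ in the same way at $v$.

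The subspace $P_u$ depends only on $(T_z)_{z\in N(u)}$, and $P_v$ only on $(T_z)_{z\in N(v)}$. As $\G$ is triangle-free, $N(u)$ and $N(v)$ are disjoint. Thus $P_u$ and $P_v$ are independent.

The greedy algorithm finds a cheapest basis of $V_u$, and it takes $\dim K-\dim P_u$ vectors from the layer. Summing over all layers and both ends gives $D$. Since also $\sum\dim K=D$, we have
\begin{equation}
\label{count}
\sum_{\text{layers}}(\dim K-\dim P_u-\dim P_v)=0 .
\end{equation}

Now list all layers of the graph in increasing order of $s+T_u+T_v$. At each vertex this agrees with the order by cost. So a layer increases the dimension of the span of the preceding layers by at most $\dim K-\dim(P_u+P_v)$. Together the layers span $\C^*$. Using (\ref{count}), we obtain
\begin{equation}
\label{dimbound}
\dim\C\leq\sum_{\text{layers}}\dim(P_u\cap P_v).
\end{equation}

\textit{Using minimality.} Fix a layer and a subspace $Y\subseteq K$. Replace the vectors of the layer by lifts of a basis of $K$ which extends a basis of $Y$. This changes no space $U_e^{\leq s'}$, so by the greedy algorithm it does not change $\Psi$. Then lower the weights of the $\dim Y$ vectors representing $Y$ by $\gamma>0$.

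For almost every value of $(T_z)$ and all sufficiently small $\gamma$, the greedy algorithm at $u$ meets the lowered vectors immediately before the rest of the layer. It takes $\dim Y-\dim(Y\cap P_u)$ of them, and the total it takes from each original layer is unchanged. So $M_u$ decreases by $\gamma(\dim Y-\dim(Y\cap P_u))$. The same holds at $v$, and no other $M_z$ changes.

The change in each of $M_u$ and $M_v$ is always at most $\gamma\dim Y$ in absolute value. By dominated convergence, the right derivative of $\Psi$ at $\gamma=0$ is
\[
(1-2\epsilon s)\dim Y-\E\dim(Y\cap P_u)-\E\dim(Y\cap P_v).
\]
This is nonnegative by minimality. By (\ref{small}), Lemma \ref{indep} therefore applies to every layer with $\kappa=1+2\sqrt{\epsilon D}$. Taking expectations in (\ref{dimbound}) gives $\dim\C\leq\kappa^2D/4$. Finally, let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Bounds for generalized cycles}
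We now allow $2$-cycles and prove our main theorem.

\begin{theorem}
\label{main}
Let $\I$ be a uniprior IC problem with $n$ messages on a generalized cycle $\G$. For every field size $q$,
\begin{align}
\beta_q(\I)&\geq\max\Big\{\frac{2n-p}{3},\ \frac{3n-2p-\delta_b}{4}\Big\},\label{mainall}\\
\blin(\I)&\geq\frac{3n-2p-\delta_t}{4}.\label{mainlin}
\end{align}
Consequently,
\begin{equation}
\label{sandwich}
\tfrac23(n-\nu_e)\leq\beta_q(\I)\leq\blin(\I)\leq l^*\leq n-\nu_e .
\end{equation}
Moreover, $\beta_q(\I)\geq\frac34(n-\nu_e)$ if $\G$ is bipartite, and $\blin(\I)\geq\frac34(n-\nu_e)$ if $\G$ is triangle-free.
\end{theorem}
\begin{IEEEproof}
Take an index code of rate $\rho$, and the family $X$ given by Lemma \ref{duality}(a). To \textit{subdivide} an edge is to insert a new vertex in it and place the same variable on both halves. This preserves admissibility, linearity and $H(X)$. If subdivisions produce a graph with $n'$ edges and no $2$-cycle, then $\sum_vH(W_v)\leq n'$ in that graph, by (\ref{basic}).

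On each link, select all the edges in the less frequent direction, breaking ties arbitrarily. This gives a set $A$ of $p$ edges which meets every $2$-cycle.

Subdividing each edge of $A$ once leaves no $2$-cycle. Proposition \ref{third} gives $H(X)\leq(n+p)/3$.

Next, take a partition of the vertices into two sides with $\delta_b$ edges inside the sides. Subdivide these edges once, and the remaining edges of $A$ twice. The result is bipartite and has no $2$-cycle. Proposition \ref{bip} gives $H(X)\leq(n+2p+\delta_b)/4$.

Lastly, take a set of $\delta_t$ edges whose deletion makes $\G$ triangle-free. By minimality it contains all or none of the edges of each link. Subdivide these edges once, and the remaining edges of $A$ twice. Each new vertex has two nonadjacent neighbours, so the result is triangle-free, and it has no $2$-cycle. If the code is linear, Proposition \ref{trifree} gives $H(X)\leq(n+2p+\delta_t)/4$.

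Since $\rho\geq n-H(X)$, this proves (\ref{mainall}) and (\ref{mainlin}). The remaining claims follow from $p\leq\nu_e$ and the cyclic code.
\end{IEEEproof}

\begin{remark}
The number $p$ is read off directly from the demands. In contrast, the bound $n-\tau_e$ is NP-hard to compute \cite[Theorem 4]{MaK}. That bound remains the better one on some graphs, such as a long cycle, so the two should be used together.
\end{remark}

\section{Explicit Codes and Tightness of Bounds}
In this section we give families on which Theorem \ref{main} is exact, and then show that its constant $3/4$ cannot be increased. We use Reed--Solomon codes of length $2d$ and dimension $d$. A word of such a code lists the values of a polynomial of degree less than $d$ at $2d$ distinct points, so it is zero whenever $d$ of its entries are zero.

\subsection{Exact broadcast rates}
\begin{theorem}
\label{exact}
Let $\I$ be a uniprior IC problem with $n$ messages on a generalized cycle $\G$, and let $q$ be any field size.
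\begin{itemize}
\item[(a)] If $\G$ decomposes into $p$ cycles of length $2$ and some cycles of length $3$, then $\beta_q=l^*=n-\nu_e=(2n-p)/3$.
\item[(b)] If $\G$ is bipartite and decomposes into $p$ cycles of length $2$ and some cycles of length $4$, then $\beta_q=l^*=n-\nu_e=(3n-2p)/4$.
\item[(c)] If $\G$ is any Eulerian orientation of the complete bipartite graph $K_{2a,2b}$, then $\beta_q=\blin=3n/4$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
In (a) we have $\nu_e\geq p+(n-2p)/3$, and in (b) we have $\nu_e\geq p+(n-2p)/4$. So the cyclic code meets the corresponding bound in (\ref{mainall}).

In (c), $p=\delta_b=0$, and the lower bound again comes from (\ref{mainall}). Choose $t$ with $q^t\geq\max(2a,2b)$, and view the messages as a $2a\times2b$ array over $\F_{q^t}$. Let $\C$ be the tensor product of two Reed--Solomon codes of rate $1/2$ and lengths $2a$ and $2b$. Its dimension over $\F_{q^t}$ is $ab=n/4$. Each receiver knows half of a row or column and demands the other half. Lemma \ref{duality}(b) gives a linear code of rate $3n/4$.
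\end{IEEEproof}

\begin{example}
Take a Steiner triple system on $m$ points, and orient each triple as a cycle. This gives a generalized cycle on the complete graph $K_m$, with $n=\binom m2$ and $\beta_q=2n/3$ by Theorem \ref{exact}(a). Suppose the orientations are chosen independently at random. In a fixed vertex ordering, each triple has one or two backward edges with equal probability. By Hoeffding's inequality, there are fewer than $n/2-m^{7/4}$ backward edges with probability $e^{-\Omega(m^{3/2})}=o(1/m!)$. So for most choices the lower bound in (\ref{old}) is only $(1/2+o(1))n$.
\end{example}

\subsection{The factor $4/3$ is best possible}
The following construction uses the Frobenius twist of \cite{Cao}, with characters in the manner of \cite{TaZ}.

\begin{theorem}
\label{tight}
For every field size $q$ and every $\epsilon>0$, there is a bipartite generalized cycle without $2$-cycles for which $\nu_e\leq\epsilon n$, $\tau_e\geq(\frac12-\epsilon)n$, and
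\[
\tfrac34n\leq\beta_q\leq l^*\leq(\tfrac34+\epsilon)n .
\]
\end{theorem}
\begin{IEEEproof}
Fix an integer $c\geq1/\epsilon$. Let $r$ be a large power of $q$, and put $\F=\F_{r^2}$ and $d=\lfloor(r^2-c)/2\rfloor$. Choose distinct $a_1,\dots,a_c\in\F$ and a set $\Omega$ of $2d$ other elements of $\F$. Let $\Gamma=(\F^*)^c$ and $N=|\Gamma|$, and for $x\in\Omega$ put
\[
s(x)=(x-a_1,\dots,x-a_c)\in\Gamma .
\]
Take a left and a right copy of $\Gamma$ as the vertices. For $(g,x)\in\Gamma\times\Omega$, join the left vertex $g$ to the right vertex $g\,s(x)$. Let $\sigma:\Omega\to\{1,-1\}$ take each value $d$ times; it is chosen below. Direct the edge $(g,x)$ from left to right if $\sigma(x)=1$, and from right to left otherwise. There are $n=2dN$ edges, and every in-degree and out-degree is $d$.

\textit{All cycles are long.} A cycle of length $2h$ gives an identity $\prod_{j=1}^hs(x_j)=\prod_{j=1}^hs(x'_j)$ with $\sigma(x_j)=1$ and $\sigma(x'_j)=-1$. The polynomial $\prod_j(x_j-z)-\prod_j(x'_j-z)$ in $z$ then vanishes at $a_1,\dots,a_c$. It has degree less than $h$, and it is nonzero because the two products have different roots. Hence $h>c$, and $\nu_e\leq\epsilon n$.

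\textit{The code.} Let $\C$ consist of the functions $y:\Gamma\times\Omega\to\F$ with the following two properties. On the edges at each left vertex, $y$ is a polynomial of degree less than $d$ in $x$. On the edges at each right vertex, it is a polynomial of degree less than $d$ in $x^r$. As $x\mapsto x^r$ is injective, both are Reed--Solomon constraints, and Lemma \ref{duality}(b) applies over $\F$.

There are $N$ homomorphisms $\chi:\Gamma\to\F^*$. The integers $m-rm'$ with $0\leq m,m'<r$ cover all residues modulo $r^2-1$. So each $\chi$ can be written as $\chi(g)=\prod_\ell g_\ell^{m_\ell-rm'_\ell}$ with $0\leq m_\ell,m'_\ell<r$. Fix one such expression. Then $\chi(s(x))=A_\chi(x)/B_\chi(x^r)$, where
\[
A_\chi(z)=\prod_\ell(z-a_\ell)^{m_\ell},\quad B_\chi(z)=\prod_\ell(z-a_\ell^r)^{m'_\ell}.
\]
Put $k=\lfloor r/2\rfloor-c$, and for $0\leq i,j<k$ define
\[
y_{\chi,i,j}(g,x)=\chi(g)A_\chi(x)x^{i+rj}.
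\]
Writing $g'=g\,s(x)$ and $z=x^r$, and using $z^r=x$, we also have
\[
y_{\chi,i,j}(g,x)=\chi(g')B_\chi(z)z^{ri+j}.
\]
The first expression as a polynomial in $x$, and the second as a polynomial in $z$, have degree at most
\[
c(r-1)+(r+1)(k-1)\leq\frac{r^2-r}{2}-2c-1<d .
\]
Thus $y_{\chi,i,j}\in\C$. Distinct characters are linearly independent. For a fixed $\chi$, the polynomials $A_\chi(x)x^{i+rj}$ have distinct degrees below $|\Omega|$, so they are independent as functions on $\Omega$. Hence $\dim\C\geq Nk^2\geq(k/r)^2n$. For large $r$ we get a scalar linear index code over $\F$ of length at most $(\frac34+\epsilon)n$.

\textit{The feedback edge number.} Split $\Omega$ into $d$ pairs, and give the elements of each pair opposite signs, independently and uniformly. For a complex character $\psi$ of $\Gamma$, let $\hat\sigma(\psi)=\sum_x\sigma(x)\psi(s(x))$. Its real and imaginary parts are sums of $d$ independent symmetric terms bounded by $2$. By Hoeffding's inequality, each exceeds $\sqrt{8d\ln(8N)}$ in absolute value with probability at most $1/(4N)$. So we can choose $\sigma$ such that $|\hat\sigma(\psi)|\leq\Lambda=4\sqrt{d\ln(8N)}$ for every $\psi$.

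Let $\Sigma$ be the $\Gamma\times\Gamma$ matrix with entries $\sigma(x)$ at the positions $(g,g\,s(x))$ and zeros elsewhere. The complex characters form an orthogonal eigenbasis of $\Sigma$, with eigenvalues $\hat\sigma(\psi)$. The adjacency matrix of our graph minus its transpose has off-diagonal blocks $\Sigma$ and $-\Sigma^T$, so its norm is at most $\Lambda$. Consequently, for disjoint vertex sets $S$ and $S'$, the numbers of edges in the two directions between them differ by at most $\Lambda(|S|+|S'|)/2$.

Take any ordering of the $2N$ vertices, and halve it repeatedly into intervals. Every edge is cut at exactly one of the $\lceil\log_22N\rceil$ levels. At each level, the numbers of forward and backward edges cut differ by at most $\Lambda N$. Hence
\[
\frac{\tau_e}{n}\geq\frac12-\frac{\Lambda\lceil\log_22N\rceil}{4d}.
\]
Since $N<r^{2c}$, the right side tends to $1/2$ as $r\to\infty$.

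\textit{Connectivity and the field.} Translations by $\Gamma$ preserve the orientation and $\C$, and they permute the connected components transitively. Also, $\C$ is the direct sum of its restrictions to the components. So the same estimates hold in a single component, which is a generalized cycle.

Replace each of its edges by $[\F:\F_q]$ parallel edges, carrying the coordinates of an element of $\F$. The code becomes scalar linear over $\F_q$. Its length, $n$ and $\tau_e$ are multiplied by the same number, and the lengths of cycles are unchanged. Finally, $\beta_q\geq3n/4$ by Theorem \ref{main}.
\end{IEEEproof}

Theorems \ref{main} and \ref{tight} together give the following.

\begin{corollary}
\label{ratio}
For every field size $q$, with suprema taken over generalized cycles,
\[
\sup_{\text{bipartite}}\frac{n-\nu_e}{\beta_q}
=\sup_{\text{triangle-free}}\frac{n-\nu_e}{\blin}=\frac43 .
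\]
Both suprema are unchanged if the denominator is replaced by $l^*$. Over all generalized cycles, the supremum of $(n-\nu_e)/\beta_q$ lies in $[\frac43,\frac32]$.
\end{corollary}

\begin{remark}
We have not determined the last supremum, and we do not know whether Proposition \ref{trifree} holds for nonlinear codes. By (\ref{mainlin}), a linear code can beat the cyclic code by a factor $4/3+\epsilon$ only if $\delta_t=\Omega(\epsilon n)$.
\end{remark}

\section{Beyond Generalized Cycles}
Consider now any uniprior problem in which each message is known to some receiver and demanded by at least one. A \textit{selection graph} is obtained by choosing one demanding receiver for each message, and drawing an edge to it from the receiver which knows that message.

\begin{theorem}
\label{beyond}
Let $\I$ be such a problem with $n$ messages, and let $\G$ be a selection graph, not necessarily Eulerian.
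\begin{itemize}
\item[(a)] The bounds (\ref{mainall}) and (\ref{mainlin}) hold for $\I$, with the parameters of $\G$.
\item[(b)] If $\G$ is bipartite without $2$-cycles, and its two sides know $n_1$ and $n_2$ messages, then $\beta_q(\I)\geq n-n_1n_2/n$.
\item[(c)] Suppose that $\G$ has $\nu_e$ edge-disjoint cycles such that, for each demand not selected, the message and the demanding receiver lie on a common one of these cycles. Then all the conclusions of Theorem \ref{main} hold for $\I$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
A code for $\I$ is also a code for the problem defined by $\G$, and no proof in Section \ref{seclower} uses the Eulerian property. This gives (a).

For (b), admissibility bounds the two sums in Proposition \ref{bip} by $n_1$ and $n_2$. Taking $\theta=n_2/n$ gives $H(X)\leq n_1n_2/n$, and Lemma \ref{duality}(a) applies.

For (c), a receiver on one of the cycles can decode every message on that cycle, as observed in \cite{MaK}. So the cyclic code of $\G$ meets all the demands of $\I$, and $l^*\leq n-\nu_e$. The rest follows from (a).
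\end{IEEEproof}

Part (c) covers the case in which $\I$ is unicast. It also covers the supergraphs of \cite[Theorem 5]{MaK} which are demand-decomposable by a maximum cycle packing.

\begin{thebibliography}{99}
\bibitem{BiK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \textit{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, ``Index coding with side information,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{OnH} L. Ong and C. K. Ho, ``Optimal index codes for a class of multicast networks with receiver side information,'' arXiv:1204.0867.
\bibitem{NTZ} M. J. Neely, A. S. Tehrani and Z. Zhang, ``Dynamic index coding for wireless broadcast networks,'' arXiv:1108.1977.
\bibitem{YuN} H. Yu and M. J. Neely, ``Duality codes and the integrality gap bound for index coding,'' arXiv:1307.2295.
\bibitem{MaK} V. K. Mareedu and P. Krishnan, ``Uniprior index coding,'' arXiv:1701.06273.
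\bibitem{AtT} M. Attia and R. Tandon, ``On the worst-case communication overhead for distributed data shuffling,'' arXiv:1609.09823.
\bibitem{Sey} P. D. Seymour, ``Packing circuits in Eulerian digraphs,'' \textit{Combinatorica}, vol. 16, 1996.
\bibitem{BKL} A. Blasiak, R. Kleinberg and E. Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379.
\bibitem{KoT} S. Kopparty and I. Tamo, ``Algebraic expander codes,'' arXiv:2603.24788.
\bibitem{TaZ} S. J. S. Tan and G. Zhu, ``Addressable transversal CCZ gates on almost good quantum LDPC codes and nearly optimal magic state protocols,'' arXiv:2611.23762.
\bibitem{Cao} C. Cao, ``A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks,'' arXiv:2612.40124.
\bibitem{Amb} N. Ambadi, ``Unicast-uniprior index coding problems: Minrank and criticality,'' arXiv:1901.04926.
\bibitem{Maz} A. Mazumdar, ``Storage capacity of repairable networks,'' arXiv:1408.4862.
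\bibitem{HaN} G. Harder and M. S. Narasimhan, ``On the cohomology groups of moduli spaces of vector bundles on curves,'' \textit{Math. Ann.}, vol. 212, 1975.
\bibitem{ZhY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \textit{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{Kem} G. R. Kempf, ``Instability in invariant theory,'' \textit{Ann. of Math.}, vol. 108, 1978.
\end{thebibliography}
\end{document}
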